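\documentclass[12pt,a4paper]{article}
\usepackage[margin=22mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Def}{Definition}
\newtheorem*{Fact}{Fact}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\Pr}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ag}{N^+}

\begin{document}

\title{Teamwork with an Unobserved Principal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cs\'oka's second-price mechanism runs a dynamic multi-agent project efficiently if the planner knows the capability tree of the principal. We determine the worst-case cost to the principal of dropping this assumption, for risk-neutral players with finite trees.

Let $\sigma(W)\le 1$ be the surplus that a team $W$ can create, let $z_1,\dots,z_n$ be independent and uniform on $[0,1]$, and put $\Phi(\sigma)=\E\max_W\big(\sigma(W)-\max_{i\in W}z_i\big)$. We construct a prior-free, budget-balanced mechanism that is truthful and individually rational in expectation for all players, and gives the principal $\Phi(\sigma)$. This is optimal for every $\sigma$. There is a correlated prior, under which the surplus function equals $\sigma$ with probability at least $1-\eps$, such that no deficit-free mechanism with ex post incentives and participation for the agents gives her more than $\Phi(\sigma)+\eps$. This holds even if the mechanism depends on the prior and her own incentives are only Bayesian. If her participation is also voluntary, then such mechanisms cannot guarantee any positive share of the surplus, even with two agents who are almost always in perfect competition.

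We also disprove Cs\'oka's conjecture about a strategic principal, by an instance of his general framework with a restricted set of offers.
\end{abstract}

\section{Introduction}

Suppose that the owner of a project invites offers from several contractors. Each contractor has a private working process, with hidden decisions, hidden chance events and hidden costs. In \emph{Efficient Teamwork} \cite{Cs}, Cs\'oka calls such a process a capability tree. He shows how to select the best team and make it cooperate efficiently, without any prior about the trees. The owner, called the principal, has a capability tree too, and the theorem assumes that the planner knows it.

This assumption looks mild. In an auction, a buyer who misstates her value merely sets a reserve price. The bidders remain truthful, and under strong competition little is lost. Accordingly, \cite{Cs} argues that the assumption is no more serious than in auctions, and conjectures that a strategic principal gets at least her truthful payoff in some equilibrium.

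We show that the analogy fails when the principal has a chance node with privately known probabilities. If the agents are to keep their ex post incentives and the planner may not run a deficit, then in the worst case she can keep only an explicit part $\Phi$ of the surplus. This part is arbitrarily small when the actual surplus is small compared with the largest possible one. We also give a mechanism that secures $\Phi$ in every project, given an upper bound on the surplus.

\section{Example}\label{sec:example}

The principal needs a tunnel, which is worth $11$ to her. The ground turns out to be soft or hard, with probability $1/2$ each, after the agent has committed to the job. His cost is $5$ or $15$, respectively. The second-price mechanism reimburses his reported cost and pays him his marginal contribution, which is $11-10=1$.

If the principal reports a value of $10.1$, then this compensation drops to $0.1$, and the agent still has no reason to lie. She saves the same amount by reporting that the ground is hard with probability $0.59$. But now the agent should add $5.9$ to his reported cost for soft ground and subtract $4.1$ for hard ground. His offer looks equally good to the planner, and he gains $0.9$ in expectation. Such skewed bidding is familiar from unit-price auctions \cite{AL}.

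So a planner who wants to keep the agents truthful must also deter the principal from lying. The question is how much this costs.

\section{The mechanism -- via an example}\label{sec:via}

Assume that the surplus is known to be at most $1$. After everybody has reported, each agent draws a uniform random number from $[0,1]$. The \emph{handicap} of a team is the largest number drawn by its members. We run the second-price mechanism as if the handicap were an additional cost of hiring the team.

Suppose that either of two agents can create surplus $s$, and that hiring both adds nothing. The agent with the smaller number is hired if this number is below $s$. The expected utilities are
\begin{equation}\label{eq:two}
s^2-\frac{s^3}{3}\quad\text{for the principal},\qquad \frac{s^2}{2}-\frac{s^3}{3}\quad\text{for each agent}.
\end{equation}
If her tree were observed, the principal would get the whole of $s$.

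For $s=1$, the expected handicap of the winner is $1/3$, and so is the expected total compensation. We will see that these two quantities agree in every project. Thus the principal pays the handicap on average, and the objective of the planner becomes her own.

\section{Related literature and results}

We place our problem among three better understood ones.

\medskip\noindent
\textbf{Problem 0.} \emph{One agent and no chance events: bilateral trade.}

Efficiency is incompatible with incentives, voluntary participation and a balanced budget \cite{MS}. Hagerty and Rogerson \cite{HR} showed, under regularity conditions, that the robust mechanisms are random posted prices. For values and costs in $[0,1]$, our mechanism gives the same expected utilities as a uniformly random price. These limits concern trade without competition. With many traders of identical goods, trade reduction \cite{Mc} gives up only the least valuable trade.

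\medskip\noindent
\textbf{Problem A.} \emph{The principal privately knows her valuation only.}

With independent private values, a principal loses nothing by being privately informed \cite{MT90,MyT}. Proposition~\ref{prop:static} is the easy counterpart in our setting. With common values she may lose \cite{MT92}. Formally, the model of \cite{Cs} has private values. But a probability known only to the principal affects the expected costs of the agents, and our lower bound exploits this.

\medskip\noindent
\textbf{Problem B.} \emph{Dynamic projects.}

The dynamic pivot mechanism \cite{BV} is not budget-balanced. The balanced mechanisms of \cite{AS,CLRT} take the initial types as known. The prior-free mechanisms of \cite{Cs25} guarantee each player a level depending on his own type, but truthful reporting need not be an equilibrium. The survey \cite{Cs26} notes that the reduction of first-price tendering to an ordinary auction fails if the type of the principal is private.

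\medskip\noindent
\textbf{Problem AB.} \emph{Our problem: every capability tree is private.}

In \cite{Cs}, truthfulness is an efficient equilibrium if the principal is observed, or if competition is perfect in every possible state. We know of no earlier tight bound outside these two cases.

For fixed random numbers, our mechanism is an affine maximizer \cite{Ro}; see \cite{BD} for the use of a global reserve to cover costs. The new element is a distribution of handicaps that makes the paying player truthful as well. The identity behind it is a relative of the Margulis--Russo formula \cite{Ru}. The lower bound combines the information rents of \cite{My} with a long chain of types of the principal, each able to imitate the previous one. The counterexample to the conjecture uses contagion in the manner of \cite{Rub}.

\section{Definitions, the model and the goals}

\subsection{The model}

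We use the model of \cite{Cs} with finite capability trees. Player $0$ is the principal, and $\Ag=\{1,\dots,n\}$ is the set of agents. The tree $\theta_i$ of player $i$ has timed decision nodes and chance nodes, and it outputs contractible consequences. Its course and its final valuation may depend on the consequences of the others. Every agent can do nothing, with valuation $0$, and a rejected agent must do so. Utility is valuation plus payment $p_i$, and all players are risk-neutral.

Let $V(\theta_0,\theta_W)$ be the largest expected total valuation that the principal and the agents in $W$ can achieve together. The \textbf{surplus function} of a profile $\theta$ is
\[
\sigma_\theta(W)=V(\theta_0,\theta_W)-V(\theta_0),\qquad W\subseteq\Ag .
\]
It is monotone, and $\sigma_\theta(\emptyset)=0$. The utility of the principal is always measured net of $V(\theta_0)$. A profile is \textbf{bounded} if $\sigma_\theta(\Ag)\le1$. Any other known bound reduces to this by a change of unit.

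Competition is \textbf{perfect} at $\theta$ if $\sigma_\theta(\Ag\setminus\{i\})=\sigma_\theta(\Ag)$ for every $i$. When $\theta_0$ is observed, the second-price mechanism gives the principal her \textbf{second-price payoff}
\[
\sigma_\theta(\Ag)-\sum_{i\in\Ag}\big(\sigma_\theta(\Ag)-\sigma_\theta(\Ag\setminus\{i\})\big).
\]

The handicap mechanism uses the following result as a black box. We keep the conventions of \cite{Cs}: chance events are totally ordered in time, and providing a consequence other than the promised one carries a prohibitive penalty.

\begin{Fact}[{\cite[Lemma 3 and Proposition 4]{Cs}}]
To each reported tree $\hat\theta_i$ there belongs a contract $\pi^*(\hat\theta_i)$ between agent $i$ and the principal, such that the following hold when a set $W$ of agents works under these contracts.
\begin{itemize}
\item If $\hat\theta_i=\theta_i$, then truthful and obedient play gives agent $i$ expected utility $0$, whatever the others do.
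\item The principal has a strategy that gives her expected utility at least $\sigma_{(\theta_0,\hat\theta_{-0})}(W)$, whatever the true trees and the strategies of the agents are.
\end{itemize}
\end{Fact}

\subsection{Equilibrium concepts}

A \textbf{mechanism} is any, possibly randomized, strategy of the planner. She observes messages and consequences but no capability tree, and her payments must satisfy $\sum_{i=0}^np_i\le0$. A player's strategy depends on his own tree and on what he observes during the game. Expected utilities are assumed to be finite.

We prove the positive result for a strong solution concept and the negative result for a weak one.

\begin{Def}[\cite{Cs}]\label{def:qd}
Suppose that the game starts with simultaneous reports. The truthful profile is a \textbf{weak quasi-dominant equilibrium} if there are numbers $f_i(\theta,\hat\theta_{-i})$ such that, for every possible profile $\theta$:
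\begin{enumerate}
\item a truthful player $i$ gets at least $f_i(\theta,\hat\theta_{-i})$ in expectation whenever the others report $\hat\theta_{-i}$, whatever they do later;
\item if at most one report is false, then the expected total utility is at most $\sum_{j=0}^nf_j(\theta,\hat\theta_{-j})$, whatever the players do later.
\end{enumerate}
\end{Def}

A single deviator $i$ then gets at most $f_i(\theta,\theta_{-i})$. So truthfulness is a best response for every player at every $\theta$.

\begin{Def}\label{def:robust}
Let $\mu$ be a prior with finite support. A strategy profile is a \textbf{robust equilibrium} of a mechanism if
\begin{enumerate}
\item at every $\theta$ in the support, the strategy of each agent is a best response and gives him nonnegative expected utility;
\item for every $\theta_0$, the strategy of the principal is a best response in expectation over $\mu(\cdot\mid\theta_0)$.
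\end{enumerate}
It is \textbf{voluntary} if the expected utility of the principal, given $\theta_0$, is always nonnegative.
\end{Def}

Condition 1 is what the second-price mechanism offers to the agents. Condition 2 lets the principal use the prior, as she does when she sets a reserve price. The mechanism may depend on $\mu$ too.

\section{The handicap mechanism}

Let $z_1,\dots,z_n$ be independent and uniform on $[0,1]$. Put $h(W)=\max_{i\in W}z_i$ and $h(\emptyset)=0$, and define
\[
\Phi(\sigma)=\E\max_{W}\big(\sigma(W)-h(W)\big),\qquad
\Phi_{-i}(\sigma)=\E\max_{W\not\ni i}\big(\sigma(W)-h(W)\big).
\]
The \textbf{handicap mechanism} is the following.
\begin{enumerate}
\item All $n+1$ players report their trees. Let $\hat\sigma$ be the surplus function of the reports. If $\hat\sigma(\Ag)>1$, then all agents are rejected and nothing is paid.
\item Otherwise the planner draws $z$ and accepts a set $W(\hat\sigma)$ that maximizes $\hat\sigma(W)-h(W)$. Among the maximizers, she takes one with the least handicap.
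\item The accepted agents work under the contracts $\pi^*(\hat\theta_i)$.
\item In addition, the principal pays each agent $i$ the compensation
\[
\max_{W}\big(\hat\sigma(W)-h(W)\big)-\max_{W\not\ni i}\big(\hat\sigma(W)-h(W)\big).
\]
\end{enumerate}
The compensation is nonnegative, and it is $0$ for a rejected agent. Its expectation is $\beta_i(\hat\sigma)=\Phi(\hat\sigma)-\Phi_{-i}(\hat\sigma)$. A \emph{truthful} player reports his true tree and then follows the strategy given by the Fact.

\section{Results}

\begin{Theorem}\label{thm:mech}
On bounded profiles, truthfulness is a weak quasi-dominant equilibrium of the handicap mechanism. The payments sum to $0$. The expected utility of the principal is $\Phi(\sigma_\theta)\ge0$. That of agent $i$ is $\beta_i(\sigma_\theta)\ge0$, which is $0$ if his tree is empty.
\end{Theorem}

Our main result is that this cannot be improved at any surplus function.

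\begin{Theorem}\label{thm:lower}
Let $\sigma$ be a monotone set function on $\Ag$ with $\sigma(\emptyset)=0$ and $\sigma(\Ag)\le1$, and let $\eps>0$.
\begin{enumerate}
\item[(a)] There is a finite prior on bounded profiles, with $\Pr(\sigma_\theta=\sigma)\ge1-\eps$, under which every robust equilibrium of every mechanism gives the principal expected utility at most $\Phi(\sigma)+\eps$.
\item[(b)] If $\sigma(\Ag)\le1/2$, then there is also such a prior under which every voluntary robust equilibrium of every mechanism has expected total utility at most $\Phi(2\sigma)+\eps$.
\end{enumerate}
\end{Theorem}

Consequently, $\Phi$ is the pointwise largest nonnegative function $\Psi$ such that $\E\Psi(\sigma_\theta)$ can be secured for the principal, in robust equilibrium, under every finite prior on bounded profiles. For instance, if each of $k$ disjoint teams of size $m$ can create surplus $s$, and all members of a team are needed, then the optimum is
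\[
\Phi(\sigma)=\int_0^s\big(1-(1-x^m)^k\big)\,dx .
\]
For $k\ge2$, her second-price payoff is $s$.

\begin{Corollary}\label{cor:collapse}
For every $\eps\in(0,1)$ there is a finite prior with two agents and positive expected surplus $\Omega=\E\sigma_\theta(\Ag)$ such that
\begin{itemize}
\item competition is perfect with probability at least $1-\eps$;
\item the expected second-price payoff is at least $(1-\eps)\Omega$;
\item every voluntary robust equilibrium of every mechanism has expected total utility at most $\eps\Omega$.
\end{itemize}
\end{Corollary}

\begin{proof}
Let $s=\eps/10$ and $\sigma(W)=s$ for $W\ne\emptyset$. Apply Theorem~\ref{thm:lower}(b) with error $s^2$. Then $s/2\le\Omega\le s+s^2$. With two agents, the second-price payoff is at least $-1$, so its expectation is at least $s-2s^2\ge(1-\eps)\Omega$. By \eqref{eq:two}, the total utility is at most $4s^2+s^2\le\eps\Omega$.
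\end{proof}

Private valuations alone cause no such loss.

\begin{Proposition}\label{prop:static}
Suppose that, under a finite prior, the tree of the principal consists of a valuation only, with no decisions, chance nodes or consequences. Then some mechanism has a robust equilibrium that gives her at least her expected second-price payoff.
\end{Proposition}

\begin{proof}
She names one of her possible trees. The planner runs the second-price mechanism for that tree, and sends the messages of a truthful principal on her behalf. Whatever she names, the agents face the game with an observed principal. There truthfulness is a best response with nonnegative expected utility at every profile \cite[Theorem 1]{Cs}. Her best report is at least as good for her as the true one.
\end{proof}

Conjecture 18 of \cite{Cs} allows the agents to use the prior too, so Theorem~\ref{thm:lower} does not decide it. It is stated in an abstract framework, which we recall in the Appendix. It says that, for every prior, some Bayesian equilibrium of the second-price mechanism with a strategic principal gives her at least the payoff of the truthful profile.

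\begin{Theorem}\label{thm:conj}
The conjecture is false. For every $\eps>0$, the framework has an instance with two agents, a restricted set of offers, a finite prior and positive expected surplus, in which the truthful profile gives the principal at least a $1-\eps$ share of this surplus. Bayesian equilibria exist, and each of them, pure or mixed, gives her $0$.
\end{Theorem}

\noindent\textbf{Scope.} The priors in Theorem~\ref{thm:lower} are worst cases. The trees of the agents are independent of each other, but that of the principal is correlated with them, and the costs are large compared with the surplus. We prove no bound for fully independent priors or for approximate incentives. The handicap mechanism is individually rational for the principal only in expectation over the lottery, and we do not claim that it resists collusion. Theorem~\ref{thm:conj} leaves open the Bayesian equilibria of the game with unrestricted contracts.

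\subsection{Proofs about the handicap mechanism}

We state the key identity, derive the theorem from it, and prove it afterwards.

\begin{Lemma}\label{lem:identity}
If $\sigma(\Ag)\le1$, then $\E\,h\big(W(\sigma)\big)=\sum_{i\in\Ag}\beta_i(\sigma)$.
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mech}]
For player $i$, let $\sigma'$ be the surplus function of $(\theta_i,\hat\theta_{-i})$. If $\sigma'(\Ag)>1$, put $f_i=0$. Otherwise put $f_i=\beta_i(\sigma')$ for an agent, and $f_0=\Phi(\sigma')$ for the principal.

Condition 1 of Definition~\ref{def:qd} is clear when $\sigma'(\Ag)>1$. Otherwise, by the Fact, a truthful agent gets his expected compensation. By the Fact and Lemma~\ref{lem:identity}, a truthful principal gets at least
\[
\E\,\sigma'\big(W(\sigma')\big)-\sum_{j\in\Ag}\beta_j(\sigma')=\Phi(\sigma').
\]

For condition 2, let $\sigma=\sigma_\theta$, and suppose that everybody except possibly $i$ reports truthfully. If $\hat\sigma(\Ag)>1$, then the total utility is at most $0$, while all $f_j$ are nonnegative. Otherwise write $\hat W=W(\hat\sigma)$. The expected total utility is at most
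\begin{equation}\label{eq:total}
\E\,\sigma(\hat W)=\E\big(\sigma(\hat W)-h(\hat W)\big)+\E\,h(\hat W)\le\Phi(\sigma)+\sum_{j\in\Ag}\beta_j(\hat\sigma).
\end{equation}
If $i=0$, the right side is $\sum_jf_j$ by definition. If $i$ is an agent, then $\Phi_{-i}(\hat\sigma)=\Phi_{-i}(\sigma)$. Hence $f_i+f_0=\beta_i(\sigma)+\Phi(\hat\sigma)=\Phi(\sigma)+\beta_i(\hat\sigma)$, and the right side is again $\sum_jf_j$.

Under the truthful profile, the two conditions force every player to get exactly $f_i$. An agent with an empty tree adds nothing to any team, so $\Phi_{-i}(\sigma)=\Phi(\sigma)$ for him.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
For $\lambda\ge1$, let $F(\lambda)=\E\max_W\big(\sigma(W)-\lambda h(W)\big)$. We compute the right derivative at $1$ in two ways.

For fixed $z$, the maximum is piecewise linear in $\lambda$, with slopes in $[-1,0]$. By the tie-breaking rule, its right derivative at $1$ is $-h(W(\sigma))$. Dominated convergence gives $F'(1)=-\E\,h(W(\sigma))$.

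Next, let $R=\{i:\lambda z_i\le1\}$. A set $W\not\subseteq R$ has $\sigma(W)-\lambda h(W)<0$, so it is never optimal. Given $R$, the numbers $\lambda z_i$ for $i\in R$ are independent and uniform on $[0,1]$. Therefore
\[
F(\lambda)=\sum_{R\subseteq\Ag}\lambda^{-|R|}(1-1/\lambda)^{n-|R|}\;\E\max_{W\subseteq R}\big(\sigma(W)-h(W)\big).
\]
Only the terms with $|R|\ge n-1$ contribute to the derivative at $1$, and they give $F'(1)=-n\Phi(\sigma)+\sum_i\Phi_{-i}(\sigma)$.
\end{proof}

\subsection{The construction for the lower bound}

The principal will have a level $k\in\{1,\dots,D\}$. Level $D$ is the typical one, and level $k-1$ is tempted to imitate level $k$. From one level to the next, the surplus is scaled up by $k/(k-1)$, while a few agents become gradually more expensive. The rising costs hurt an imitator, but they also force the mechanism to pay information rents, and the two effects cancel. So her utility has to grow along with the scale. The only relief comes from a deduction that keeps the surplus at most $1$, and the expected total deduction is at most $\Phi(\sigma)$.

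Fix a large integer $L$, and let $D=L^2$ and $M=2^D(D+n+2)$. Choose $\gamma\in(0,1)$ so small that
\[
\eta=\frac{\gamma D}{1-\gamma}\le\frac1{LDM}.
\]
For $k=1,\dots,D$, define a distribution on $\{1,\dots,D\}$ by $P_k(q)=(1-\gamma)/D+\gamma\cdot\mathbf 1\{q=k\}$. Then
\begin{equation}\label{eq:ratio}
P_{k-1}(q)\le(1+\eta)P_k(q).
\end{equation}

\medskip\noindent\textbf{Timing.} At time $1$, each accepted agent decides whether to work. This decision is a consequence, so the set $W$ of working agents is contractible. At time $2$, the tree of the principal draws $q\in\{1,\dots,D\}$ and outputs it as a consequence. She has no decisions, and her valuation depends on $W$ only.

\medskip\noindent\textbf{The agents.} Agent $i$ has a parameter $t_i\in\{1,\dots,D\}$. Let
\[
c_i(k)=\begin{cases}1-(k-t_i)/L&\text{if }0\le k-t_i\le L,\\0&\text{otherwise,}\end{cases}
\]
and let $\bar c_i$ be the average of $c_i(1),\dots,c_i(D)$. If he works and the outcome is $q$, then his cost is
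\[
a_i^q=1/\gamma+\bar c_i+\big(c_i(q)-\bar c_i\big)/\gamma\ \ge0 .
\]
Under $P_k$, his expected cost is $1/\gamma+c_i(k)$.

\medskip\noindent\textbf{The principal at level $k$.} Let $R_k=\{i:t_i\le k\}$ and
\[
A_k=\max\Big(0,\ \max_{k\le j\le D}\big(\sigma(R_j)-j/D\big)\Big),\qquad
w_k(W)=\begin{cases}\frac Dk\big(\sigma(W)-A_k\big)&\text{if }\emptyset\ne W\subseteq R_k,\\0&\text{otherwise.}\end{cases}
\]
Note that $0=A_D\le A_{D-1}\le\dots\le A_1\le1$, that $-D\le w_k\le1$, and that $w_D=\sigma$. Both $A_k$ and $w_k$ depend on $t$ only through $H_k=\big(\max(t_i,k)\big)_{i\in\Ag}$.

The \emph{level tree} $(k,H_k)$ draws $q$ from $P_k$ and has valuation $|W|/\gamma+w_k(W)$. The expected total valuation when $W$ works is
\[
S_k(W)=w_k(W)-\sum_{i\in W}c_i(k)\ \in[-D-n,\ 1].
\]

\medskip\noindent\textbf{The informed principal.} The \emph{informed tree} $(q,t)$ outputs $q$ with certainty and has valuation $\sum_{i\in W}a_i^q$. Against agents with parameters $t$, every team creates surplus $0$.

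We add a different constant to the valuation of each tree of the principal, so that differently named trees are distinct. These constants cancel from her net utility.

\medskip\noindent\textbf{The prior.} Draw $t$ uniformly from $\{1,\dots,D\}^n$. Independently, draw the \emph{kind} of the principal, which is either a level $k$ or an outcome $q$. Her tree is $(k,H_k)$ or $(q,t)$, respectively. All $2D$ kinds have positive probability, and level $D$ has probability $1-1/L$.

Every profile in the support is bounded. At level $D$, if $t_i\le D-L$ for all $i$, then $S_D=\sigma$. Since $\sigma$ is monotone, this gives
\begin{equation}\label{eq:typical}
\Pr(\sigma_\theta=\sigma)\ge1-(n+1)/L .
\end{equation}

\subsection{Proof of the lower bound}

Fix a mechanism and a robust equilibrium. Let $G_k\le1$ be the expected utility of the principal, given that her kind is level $k$. Let $W_k$ be the random set of working agents in that case. Expectations below are over $t$ and the equilibrium play. Put
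\[
B_k=\frac1L\,\E\,\big|\{i\in W_k:\ 0\le k-t_i<L\}\big| .
\]
We state three inequalities for $2\le k\le D$, and prove them after deriving the theorem.

\begin{Lemma}[Imitation]\label{lem:imit}
$G_{k-1}\ge G_k+\E\big(S_{k-1}(W_k)-S_k(W_k)\big)-\eta(1-G_k)$.
\end{Lemma}

\begin{Lemma}[Drift]\label{lem:drift}
\[
(k-1)\,\E\big(S_{k-1}(W_k)-S_k(W_k)\big)\ge\E S_k(W_k)-D\,\E(A_{k-1}-A_k)-(k-1)B_k-n/L .
\]
\end{Lemma}

\begin{Lemma}[Rents]\label{lem:rent}
$\E S_k(W_k)\ge G_k+kB_k-n/L$.
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We claim that
\begin{equation}\label{eq:GD}
G_D\le\Phi(\sigma)+(2n+2)/L .
\end{equation}
We may assume that $G_D\ge0$. Lemma~\ref{lem:imit} gives $1-G_{k-1}\le2(1-G_k)+D+n+1$. By induction, $1-G_k\le M$ for all $k$, and so $(k-1)\eta(1-G_k)\le1/L$.

Multiply Lemma~\ref{lem:imit} by $k-1$, and substitute Lemmas~\ref{lem:drift} and \ref{lem:rent}. Since $B_k\ge0$, we get
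\[
(k-1)G_{k-1}\ge kG_k-D\,\E(A_{k-1}-A_k)-(2n+1)/L .
\]
Summing over $k=2,\dots,D$ yields
\[
1\ge G_1\ge DG_D-D\,\E A_1-D(2n+1)/L .
\]
To bound $\E A_1$, realize the parameters as $t_i=\lceil Dz_i\rceil$. Then $h(R_j)\le j/D$ for every $j$, so $A_1\le\max_W\big(\sigma(W)-h(W)\big)$. Thus $\E A_1\le\Phi(\sigma)$, and \eqref{eq:GD} follows.

(a) The other kinds have total probability $1/L$, and each gives the principal at most $1$. Her expected utility is therefore at most $\Phi(\sigma)+(2n+3)/L$. Take $L\ge(2n+3)/\eps$ and use \eqref{eq:typical}.

(b) Carry out the construction for $2\sigma$, and add one more kind, denoted by $*$. Its tree draws $q$ from $P_D$ and has valuation $|W|/\gamma+\sigma(W)$, plus its own constant. Give it probability $1-1/L$, and share the rest among all the old kinds. Then \eqref{eq:typical} still holds. The proof of \eqref{eq:GD} uses only that the old kinds have positive probability, so $G_D\le\Phi(2\sigma)+(2n+2)/L$.

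Define $G_*$ and $W_*$ as before. The trees $*$ and $(D,H_D)$ have the same chance node, and given either of them $t$ is uniform. Their net valuations differ by $\sigma(W)$. As level $D$ can imitate $*$, and the equilibrium is voluntary,
\[
G_D\ge G_*+\E\sigma(W_*)\ge\E\sigma(W_*).
\]
The expected total utility is at most $\E\sigma(W_*)$ for kind $*$, and at most $1$ for the other kinds. Overall, it is at most $\Phi(2\sigma)+(2n+3)/L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:imit}]
Fix $t$, and consider the equilibrium play at level $k$. Let
\[
e^q=\E\Big(-p_0-\sum_{i\in W_k}a_i^q\ \Big|\ t,q\Big)
\]
be the amount that the principal pays beyond the true costs. The set $W_k$ is determined before $q$ is drawn, so it is independent of $q$. If a principal with any other tree copies the messages of $(k,H_k)$, then the law of the play given $t$ and $q$ is unchanged. Only the law of $q$ changes.

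First we show that $e^q\ge0$. The informed tree $(q,t)$ occurs only together with the parameters $t$. At that profile there is no surplus and no deficit, and the agents get at least $0$. So the principal gets at most $0$. By imitating $(k,H_k)$ she would get $-e^q$. Hence $e^q\ge0$.

Let $r=\sum_qP_k(q)e^q$. Given $t$, the equilibrium utility at level $k$ is $\E(S_k(W_k)\mid t)-r$. Averaging over $t$,
\begin{equation}\label{eq:r}
\E r=\E S_k(W_k)-G_k\le1-G_k .
\end{equation}
Since $H_{k-1}$ determines $H_k$, the tree $(k-1,H_{k-1})$ can imitate $(k,H_k)$. By \eqref{eq:ratio} and $e^q\ge0$, her utility from doing so, given $t$, is
\[
\E\big(S_{k-1}(W_k)\mid t\big)-\sum_qP_{k-1}(q)e^q\ \ge\ \E\big(S_{k-1}(W_k)\mid t\big)-(1+\eta)r .
\]
This deviation is unprofitable for every value of $H_{k-1}$. Therefore $G_{k-1}\ge\E S_{k-1}(W_k)-(1+\eta)\E r$, and \eqref{eq:r} completes the proof.
\end{proof}

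\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Fix $t$ and $W$. Let $m$ be the number of $i\in W$ with $1\le k-t_i\le L$, and let $b$ be the number of $i\in W$ with $t_i=k$. From level $k$ to level $k-1$, the cost $c_i$ rises by $1/L$ for the former agents and falls by $1$ for the latter. The other costs do not change. Thus
\[
S_{k-1}(W)-S_k(W)=w_{k-1}(W)-w_k(W)+b-m/L .
\]
We claim that
\begin{equation}\label{eq:point}
(k-1)\big(w_{k-1}(W)-w_k(W)+b\big)\ge S_k(W)-D(A_{k-1}-A_k).
\end{equation}

If $\emptyset\ne W\subseteq R_{k-1}$, then $b=0$ and $(k-1)w_{k-1}(W)=kw_k(W)-D(A_{k-1}-A_k)$. So the left side equals $w_k(W)-D(A_{k-1}-A_k)$, and \eqref{eq:point} follows from $w_k\ge S_k$.

Otherwise $w_{k-1}(W)=0$. If $b=0$, then $W$ is empty or not contained in $R_k$, so $w_k(W)=0$. If $b\ge1$, then $w_k(W)\le1\le b$. In both cases the left side of \eqref{eq:point} is nonnegative. The right side is nonpositive, because $S_k(W)\le w_k(W)-b\le0$. This proves the claim.

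Now put $W=W_k$ and take expectations. For each $i$, the event $k-t_i=L$ has probability at most $1/D$. Hence $\E m/L\le B_k+n/(LD)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rent}]
Fix an agent $i$ and the parameters $t_{-i}$. For $\ell=0,\dots,k-1$, consider the profile at level $k$ with $t_i=k-\ell$. These profiles have the same $H_k$, so they differ only in the tree of $i$. Let $u(\ell)$ be his expected utility, and let $x(\ell)$ be the probability that he works.

An agent with index $\ell+1$ can behave as if his index were $\ell$. His expected cost of working is lower by $1/L$ if $\ell<L$, and it is the same otherwise. So $u(\ell+1)\ge u(\ell)+x(\ell)/L$ for $\ell<L$, and $u(\ell+1)\ge u(\ell)$ for $\ell\ge L$. Since $u(0)\ge0$,
\[
u(\ell)\ge\frac1L\sum_{j=0}^{L-1}x(j)\qquad\text{for }L\le\ell\le k-1 .
\]
His expected utility is nonnegative at all other profiles. The parameter $t_i$ is uniform and independent of $t_{-i}$. Hence his expected utility at level $k$ is at least
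\[
\frac{k-L}{L}\,\Pr\big(i\in W_k,\ 0\le k-t_i<L\big),
\]
which is trivially true for $k\le L$ as well. Together, the agents get at least $(k-L)B_k$. This is at least $kB_k-n/L$, because $B_k\le n/D$. Finally, there is no deficit, so the utilities of all players sum to at most $\E S_k(W_k)$.
\end{proof}

\appendix

\section{The counterexample to the conjecture}

\subsection{The framework}

In the framework of \cite[Appendix E]{Cs}, all players make simultaneous offers $a=(a_0,\dots,a_n)$. There is a reported value $v(a)$, and there are utilities $u_i(\theta,a)$. The decision $d(a)$ replaces some offers of agents by the null offer $\varnothing$, so as to maximize $v$. Each player has a truthful strategy $\tau_i$, and the following are assumed.
\begin{enumerate}
\item The null offer and the truthful offer of an agent both give him utility $0$.
\item A truthful principal gets $v(d(a))$.
\item $\sum_iu_i(\theta,d(a))\le v\big(d(\tau(\theta))\big)$.
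\item An agent can shift any offer by any real amount. This lowers $v$ and raises his utility by that amount.
\end{enumerate}
Under the second-price mechanism, the utilities are evaluated at $d(a)$, and the principal also pays $v_i^+=v(d(a))-v(d(a_{-i},\varnothing))$ to each agent $i$.

\subsection{The instance}

Each of two agents can do a job at no cost. The principal values it at $w^i\in[0,1]$ if agent $i$ does it.

An offer of an agent is a pair $(x,y)\in\R\times[0,\infty]$. The fee $x$ is paid on acceptance, and the price $y$ is paid if the job is ordered from him. The null offer is $(0,\infty)$, the truthful offer is $(0,0)$, and a shift changes the fee.

An offer of the principal is a pair $(\alpha,\hat w)\in[0,1]\times[0,1]^2$. It claims that her values are $\hat w$ and that she will need the job with probability $\alpha$. In fact she always needs it, so her truthful offer is $(1,w)$. With $(\cdot)_+$ denoting the positive part, let
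\[
v(a)=\alpha\max_i(\hat w^i-y_i)_+-x_1-x_2 .
\]
Among the maximizers, $d$ accepts as many agents as possible, so $d(d(a))=d(a)$. The job is ordered from an agent maximizing $w^i-y_i$, provided that this is nonnegative. Remaining ties are broken by a fixed rule.

The utility $u_i$ of an agent is his fee, plus his price if he gets the order. The utility $u_0$ is $\max_i(w^i-y_i)_+-x_1-x_2$, evaluated at $d(a)$, minus a fine of $2$ if $\hat w\ne w$. Thus her values can be audited, and only the probability cannot. Assumptions 1--4 are immediate. (To have one offer set for all players, take the product of the two sets and ignore the irrelevant component.)

Fix $\delta\in(0,1/4)$. There are states $k=0,\dots,K$, and we write $w_k=\delta^k$. In state $0$ the values are $(1,0)$, and in state $k\ge1$ they are $(w_k,w_k)$. The probability $\mu_k$ of state $k$ is chosen so that $m_k=\mu_kw_k$ is proportional to $(1-3\delta)^k$. Put $\mu_{K+1}=m_{K+1}=0$.

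The type of an agent is a label with no effect on payoffs. In state $k$ the labels are $k-1$ and $k$, and agent $1$ holds the even one. So the principal knows the state, while label $k$ cannot tell state $k$ from state $k+1$.

\begin{proof}[Proof of Theorem~\ref{thm:conj}]
Under the truthful profile, the principal gets the whole surplus in every state except state $0$. For large $K$ we have $m_0\le6\delta\sum_km_k$, so it suffices to take $\delta\le\eps/6$.

\emph{Payments.} Adding agent $i$ to a set of accepted agents changes $v$ by an amount between $-x_i$ and $\alpha(\hat w^i-y_i)_+-x_i$. If $i$ is accepted, then $v_i^+$ lies in this interval, and it is nonnegative. Hence
\begin{equation}\label{eq:T}
(x_i)_+\le x_i+v_i^+\le\alpha(\hat w^i-y_i)_+ .
\end{equation}
So a false $\hat w$ gives the principal at most $-1$, while $(0,w)$ gives her at least $0$. In every equilibrium, therefore, $\hat w=w$ and her utility is nonnegative. By \eqref{eq:T}, agent $i$ then receives between $0$ and $w^i$ in total.

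Call the offer of agent $j$ \emph{idle} in a state if $w^j=0$ or $y_j+(x_j)_+>w^j$. By \eqref{eq:T}, an accepted idle offer has $w^j=0$ or $y_j>w^j$, so idle offers earn nothing. Moreover, for an idle offer either $(w^j-y_j)_+=0$, or accepting it always lowers $v$. In both cases it does not affect the acceptance or the compensation of the other agent $i$. That agent is then accepted if $x_i<\alpha(w^i-y_i)_+$. The principal gets $(1-\alpha)(w^i-y_i)_+$ if he is accepted, and $0$ otherwise.

\emph{Contagion.} Fix an equilibrium, and let $U_k\ge0$ be the expected utility of the principal in state $k$. We prove by induction that label $k-1$ is almost surely idle in state $k$, and that $U_k=0$. Label $-1$ is idle in state $0$, because $w^2=0$ there.

Suppose that label $k-1$ is almost surely idle in state $k$. Let $P$ be the probability that the offer $(x,y)$ of label $k$ satisfies $y+x_+\le\delta w_k$. In state $k$, the report $\alpha=2\delta$ gets every such offer accepted, since $x\le\delta w_k<2\delta(w_k-y)$. Therefore
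\begin{equation}\label{eq:c1}
\mu_kU_k\ge(1-2\delta)(1-\delta)\,P\,m_k .
\end{equation}
Label $k$ can offer the fee $-1$ and a price just below $w_k$, which wins the order in state $k$. So his equilibrium receipts, weighted by the probabilities of the states, are at least $m_k$. They are at most $m_k-\mu_kU_k$ in state $k$. They are at most $Pm_{k+1}$ in state $k+1$, where he is idle with probability $1-P$. Hence
\begin{equation}\label{eq:c2}
\mu_kU_k\le Pm_{k+1}\le(1-3\delta)\,P\,m_k .
\end{equation}
Since $(1-2\delta)(1-\delta)>1-3\delta$, inequalities \eqref{eq:c1} and \eqref{eq:c2} give $P=0$ and $U_k=0$. So label $k$ is almost surely idle in state $k+1$, which completes the induction.

\emph{Existence.} Let the principal offer $(0,w)$, let label $k\ge0$ offer $(0,w_k)$, and let label $-1$ offer $\varnothing$. No price is below the corresponding value, so by \eqref{eq:T} the principal cannot get more than $0$. Label $-1$ cannot earn anything. With $\alpha=0$, the other labels can earn only their prices. Label $k$ earns $m_k$, and no price above $\delta w_k$ earns more. A price of at most $\delta w_k$ earns at most $\delta w_k(\mu_k+\mu_{k+1})\le(1-2\delta)m_k$. So this profile is an equilibrium.
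\end{proof}

\end{document}
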